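\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{alg}[lemma]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\VE}{\operatorname{VE}}
\newcommand{\eNE}{\epsilon\NE}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argm}{arg\,min}

\begin{document}

\title{Counting and computing all Nash equilibria\\ of almost every convex game}
\author{Claude}
\date{Autonomous unpublished manuscript}
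\maketitle

\begin{abstract}
Feinstein, Hey and Rudloff~\cite{FHR} enclosed the Nash equilibria of a game with jointly convex costs in a finitely generated set of $\epsilon$-approximate equilibria. Such an enclosure need not be close to the true equilibrium set, and in the worst case its size must grow like a power of $1/\epsilon$.

We show that, under independent constraints, both difficulties are exceptional. Translate each cost function by a random vector of size $\tau$ and add a random linear term of size $\sigma$. With no differentiability, strict convexity or algebraic structure, the number of equilibria is then almost surely finite and odd. Its expectation is at most $N^n\sigma^{-\min\{n/2,m\}}\tau^{-m/2}$, where $N$ is the number of players, $n$ the number of variables, and $m$ the number of variables not controlled by the largest player. Both exponents are optimal. An expected $O(\log(1/\epsilon))$ convex programs suffice to enclose all equilibria, and the enclosure converges to them in Hausdorff distance, with a guarantee that is uniform over all games. For an arbitrary convex shared constraint set we determine the largest Hausdorff dimension that the equilibrium set can have generically. It is zero exactly when the constraints are independent. Finiteness fails if each cost is convex only in the player's own strategy.
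\end{abstract}

\section{Introduction}

A convex game has a Nash equilibrium~\cite{rosen65}, but it can have many, and a single one then says little about the outcome of the game. Feinstein, Hey and Rudloff~\cite{FHR} therefore set out to compute the whole equilibrium set. They assume that every cost function $f_i$ is \emph{jointly} convex in the strategies of all players, and that the constraint set $\bbx$ is a polytope or a product of convex sets. Their algorithm returns a finitely generated set $X$ with
\begin{equation}\label{eq:sandwich}
\NE(f,\bbx)\subseteq X\subseteq\eNE(f,\bbx).
\end{equation}
This leaves three questions about the equilibrium set itself. How large is it? How expensive is it to enclose? Is every point of $X$ near a true equilibrium? In the worst case the answers are discouraging. There can be a continuum of equilibria that survives all small linear perturbations of the costs, $X$ can require of order $\epsilon^{-n/2}$ convex pieces in dimension $n$, and an approximate equilibrium can be far from every exact one.

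For other classes of games, much more is true generically. Almost every finite game has a finite and odd number of equilibria~\cite{Wilson,Harsanyi}. Genericity theorems are also known for games and generalized games with smooth~\cite{Dubey,DJS,Shikhman} or polynomial~\cite{NRT} data, and for nonsmooth economies under regularity conditions on demand or on Hessians~\cite{Rader,Shannon,PW}. On the computational side, Attias, Dagan, Daskalakis, Yao and Zampetakis~\cite{ADDYZ} find one approximate solution of a randomly perturbed Lipschitz variational inequality in expected time logarithmic in the accuracy. These results do not cover the games of~\cite{FHR}, whose marginal costs and best responses can be discontinuous and set-valued.

The goal of this paper is to answer the three questions for almost every jointly convex game. We translate the argument of each cost function by a random vector of size $\tau$ and add a random linear term of size $\sigma$. The constraint set is never perturbed. For independent constraints, we prove that the number of equilibria is almost surely finite and odd and that, in normalized units,
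\begin{equation}\label{eq:intro}
\E\,\#\NE\le N^n\,\sigma^{-\min\{n/2,\,m\}}\,\tau^{-m/2}
\end{equation}
(Theorem~\ref{thm:count}). Here $m$ is the total dimension $n$ minus the largest dimension of a strategy space. Neither exponent can be lowered, whatever the dimensions of the players. We then compute a set satisfying~\eqref{eq:sandwich} for the perturbed game whose expected number of pieces is bounded independently of $\epsilon$. This takes an expected $O(\log(1/\epsilon))$ convex programs and comes with a bound on the Hausdorff distance to the true equilibria (Theorem~\ref{thm:main}). For a general convex shared constraint set, the role of finiteness is taken over by a number $d(\bbx)$, which is exactly the largest generic dimension of the equilibrium set (Theorem~\ref{thm:dim}). Joint convexity cannot be replaced by the usual convexity in the own strategy: Example~\ref{ex:own} has infinitely many equilibria under every small perturbation.

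Several tools are borrowed. We use the parametrization of subdifferentials due to Minty and Moreau~\cite{Minty,Moreau}, which was applied to generic optimization problems in~\cite{DL}. It yields an analogue of the structure theorem of Kohlberg and Mertens~\cite{KM}, from which oddness follows by the standard degree argument for Lipschitz equations, as in~\cite{Shannon}. The subdivision scheme and the bound on its expected cost follow~\cite{ADDYZ}, and the lower bound on the dimension adapts the slicing argument of Marstrand and Mattila~\cite[Ch.~10]{Mattila}. The main new ingredient is the proof of~\eqref{eq:intro}. It bounds the Jacobian of the equilibrium equation by the geometric mean of the Jacobians of two auxiliary maps, which convexity makes essentially injective.

\section{Definitions}

There are $N\ge2$ players. Player $i$ chooses $x_i\in\xcal_i=\R^{n_i}$ and has the cost function $f_i:\R^n\to\R$, where $n=\sum_in_i$. We number the players so that $n_1=\max_in_i$ and put
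\[
m=n-n_1,\qquad \kappa=\min\{n/2,m\},\qquad M=(N+1)n.
\]
We regard $\xcal_i$ as a subspace of $\R^n$, write $E_i$ for the orthogonal projection onto it, and set $E_0=I$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $B=[-1,1]^n$. Distances to sets and the Hausdorff distance $d_H$ refer to $\|\cdot\|$. Hausdorff dimension is denoted by $\dim$. The letters $c,C$ stand for positive constants that depend only on $n$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The shared constraint set $\bbx\subseteq B$ is nonempty, convex and compact.
\item Each $f_i$ is convex on $\R^n$, and all its subgradients lie in $B$.
\end{enumerate}
\end{assumption}

This is~\cite[Assumption~4.1]{FHR} in normalized units, and it is in force unless stated otherwise. Indeed, the random games below involve only the values of $f_i$ on $2B$. After scaling, the subgradients at points of $2B$ lie in $B$, and one may replace $f_i$ by the supremum of its supporting affine functions at these points.

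The feasible set of player $i$ is $K_i(x_{-i})=\{y_i\in\xcal_i\mid(y_i,x_{-i})\in\bbx\}$. The constraints are \emph{independent} if $\bbx=\prod_i\bbx_i$ with $\bbx_i\subseteq\xcal_i$.

\begin{definition}
The \textbf{regret} of player $i$ at $x\in\bbx$ is $f_i(x)-\min\{f_i(y_i,x_{-i})\mid y_i\in K_i(x_{-i})\}$. The set $\NE(f,\bbx)$ of \textbf{Nash equilibria} consists of the points where all regrets vanish, and $\eNE(f,\bbx)$ of those where all regrets are at most $\epsilon$.
\end{definition}

\begin{definition}[\cite{rosen65,FFP}]
A point $x\in\bbx$ is a \textbf{variational equilibrium} if there are $p^i\in\partial f_i(x)$ with $(\sum_{i=1}^NE_ip^i)^\top(y-x)\ge0$ for all $y\in\bbx$. The set of these points is $\VE(f,\bbx)$.
\end{definition}

Every variational equilibrium is a Nash equilibrium, and the two notions agree for independent constraints.

\begin{definition}
Fix $\sigma,\tau\in(0,1]$. For $\omega=(\theta,s^1,\dots,s^N)\in(\R^n)^{N+1}=\R^M$, the \textbf{perturbed game} has the costs
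\[
f_i^\omega(x)=f_i(x+\tau s^i)-\theta_i^\top x_i .
\]
Probabilities and expectations refer to the uniform distribution of $\omega$ on $\Omega=\sigma B\times B^N$.
\end{definition}

Thus $\theta$ perturbs the marginal costs, and $\tau s^i$ perturbs the origin from which player $i$ measures strategies. Both parts are needed, see Example~\ref{ex:both}.

\section{Equivalence of equilibria and solutions of a Lipschitz equation}

Let $f_0$ be $0$ on $\bbx$ and $+\infty$ elsewhere, so that $\partial f_0$ is the normal cone map of $\bbx$. For $i=0,\dots,N$ and $\zeta\in\R^n$ define
\begin{equation}\label{eq:prox}
u^i(\zeta)=\argm_{u\in\R^n}\Big\{f_i(u)+\frac1{2\tau}|u-\tau\zeta|^2\Big\},\qquad p^i(\zeta)=\zeta-u^i(\zeta)/\tau .
\end{equation}
Each player minimizes here over \emph{all} variables, which is a convex program by joint convexity. We use the following classical facts~\cite{Minty,Moreau}. The map $\zeta\mapsto(u^i(\zeta),p^i(\zeta))$ is a bijection of $\R^n$ onto the graph of $\partial f_i$, with inverse $(u,p)\mapsto u/\tau+p$. The maps $u^i/\tau$ and $p^i$ are gradients of convex functions and are $1$-Lipschitz for $|\cdot|$. In particular, $u^i/\tau$ has almost everywhere a symmetric derivative $P_i$ with $0\preceq P_i\preceq I$.

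The normal cones to the players' feasible sets are collected in
\[
\Gamma=\{(x,\nu)\in\bbx\times\R^n\mid\nu_i^\top(y_i-x_i)\le0\text{ for all }i\text{ and all }y_i\in K_i(x_{-i})\}.
\]
This set contains the graph of $\partial f_0$, with equality for independent constraints. Abbreviate $u^i=u^i(z^i)$ and $p^i=p^i(z^i)$. Define Lipschitz maps $\bar\Phi:\Gamma\times\R^{Nn}\to\R^M$ and $\Phi:\R^M\to\R^M$ by
\begin{align*}
\bar\Phi(x,\nu,z^1,\dots,z^N)&=\Big(\nu+\sum_{i=1}^NE_ip^i,\ \frac{u^1-x}\tau,\ \dots,\ \frac{u^N-x}\tau\Big),\\
\Phi(z^0,z^1,\dots,z^N)&=\bar\Phi(u^0,p^0,z^1,\dots,z^N).
\end{align*}
These maps are built from the unperturbed game. The perturbation enters only as a right-hand side.

\begin{theorem}\label{thm:equiv}
For every $\omega\in\R^M$,
\begin{align*}
\NE(f^\omega,\bbx)&=\{x\mid\bar\Phi(x,\nu,z^1,\dots,z^N)=\omega\text{ for some }\nu,z^1,\dots,z^N\},\\
\VE(f^\omega,\bbx)&=\{u^0(z^0)\mid\Phi(z)=\omega\}.
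\end{align*}
If $\Phi^{-1}(\omega)$ is finite, then $\#\VE(f^\omega,\bbx)=\#\Phi^{-1}(\omega)$.
\end{theorem}

\begin{proof}
Since $f_i$ is finite and convex, the sum and chain rules for subdifferentials hold without a constraint qualification. So $x\in\bbx$ is a Nash equilibrium of $f^\omega$ if and only if there are $p^i\in\partial f_i(x+\tau s^i)$ such that $\nu=\theta-\sum_{i\ge1}E_ip^i$ satisfies $(x,\nu)\in\Gamma$. It is a variational equilibrium if and only if this can be done with $\nu\in\partial f_0(x)$. Parametrizing the graphs by~\eqref{eq:prox} gives both identities.

For fixed $\omega$ and $x$, the admissible tuples $(\nu,p^1,\dots,p^N)$ with $\nu\in\partial f_0(x)$ form a convex set, and $z$ is an affine function of them. Hence $\{z\in\Phi^{-1}(\omega)\mid u^0(z^0)=x\}$ is convex. If it is finite, it has at most one element.
\end{proof}

\section{Convex games}

Theorem~\ref{thm:equiv} leaves three difficulties.
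\begin{itemize}
\item[i)] A Lipschitz constant of $\Phi$ alone bounds the expected number of solutions only by $C(\sigma\tau)^{-n}$. To reach~\eqref{eq:intro} we must use convexity a second time (Section~\ref{sec:count}).
\item[ii)] With shared constraints, $\Gamma$ has dimension larger than $n$, and we have no parametrization of it (Section~\ref{sec:dim}).
\item[iii)] A small residual $\|\Phi(z)-\omega\|$ does not imply that a solution is near $z$, and $\Phi$ has no continuous derivative with which to prove this (Section~\ref{sec:alg}).
\end{itemize}

\subsection{Counting the equilibria}\label{sec:count}

\begin{theorem}\label{thm:count}
Let Assumption~\ref{ass} be satisfied.
\begin{enumerate}
\item[(a)] For almost every $\omega\in\R^M$, the number of variational equilibria of $f^\omega$ is finite and odd. Moreover,
\[
\E\,\#\VE(f^\omega,\bbx)\le N^n(\sigma\tau)^{-n/2}.
\]
\item[(b)] For independent constraints, the number of Nash equilibria is almost surely finite and odd, and
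\[
\E\,\#\NE(f^\omega,\bbx)\le N^n\sigma^{-\kappa}\tau^{-m/2}.
\]
\item[(c)] For all $n_1,\dots,n_N$ and all $\sigma,\tau\le c$, there is a game on $\bbx=B$ satisfying Assumption~\ref{ass} such that
\[
\#\NE(f^\omega,\bbx)\ge c\max\{\sigma^{-\kappa},(\sigma\tau)^{-m/2}\}\qquad\text{for every }\omega\in\Omega.
\]
Hence neither exponent in (b) can be lowered. If $n_1\ge2m$, the right-hand side can be replaced by $c\,\sigma^{-\kappa}\tau^{-m/2}$.
\end{enumerate}
\end{theorem}

We use the area formula~\cite[3.2.3]{Federer}: for a Lipschitz map $G:\R^M\to\R^M$ and a measurable set $Z$,
\[
\int_Z|\det DG|\,dz=\int\#(Z\cap G^{-1}(y))\,dy.
\]
Choose a weight $w_1=w\in[1,1/\sigma]$, with $w=1$ unless the constraints are independent. Let $w_2=\dots=w_N=1$ and $W=\sum_{i\ge1}w_iE_i$. We compare $\Phi$ with the two Lipschitz maps
\[
\Psi(z)=\Big(Wp^0+\sum_{i=1}^Nw_ip^i,\ \Big(\frac{u^i-u^0}\tau\Big)_{i=1}^N\Big),\qquad
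\Xi(z)=\Big(\sum_{i=0}^NE_ip^i,\ \Big(\frac{u^i-E_iu^0}\tau\Big)_{i=1}^N\Big).
\]
The map $\Psi$ encodes the optimality conditions of a planner who minimizes a weighted sum of the costs. The map $\Xi$ encodes those of players who respond to fixed beliefs about their opponents. Unlike the game, both are convex optimization problems. The first lemma records the consequence.

\begin{lemma}\label{lem:inj}
The fibers of $\Psi$ and $\Xi$ are convex. For every compact $Z\subseteq\R^M$,
\[
\int_Z|\det D\Psi|\,dz=\vol\Psi(Z),\qquad\int_Z|\det D\Xi|\,dz=\vol\Xi(Z).
\]
\end{lemma}

\begin{proof}
Since $z$ is a linear function of $(u^i,p^i)_{i=0}^N$, we may work in these variables. Let $f_i^*$ be the convex conjugate of $f_i$. By the Fenchel--Young inequality, the conditions $p^i\in\partial f_i(u^i)$ for all $i$ are equivalent to
\begin{equation}\label{eq:FY}
\sum_{i=0}^N\big(f_i(u^i)+f_i^*(p^i)\big)-\sum_{i=0}^N(p^i)^\top u^i\le0 .
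\end{equation}
The equation $\Xi=(\theta,\eta^1,\dots,\eta^N)$ defines an affine subspace. On it, the last sum in~\eqref{eq:FY} equals $\theta^\top u^0+\tau\sum_{i\ge1}(p^i)^\top\eta^i$, which is linear. So~\eqref{eq:FY} cuts out a convex subset.

For $\Psi$, put $q^0=Wp^0$ and $q^i=w_ip^i$. We have $p^0\in\partial f_0(u^0)$ if and only if $q^0\in\partial f_0(u^0)$, because $W=I$ or the normal cone is a product of cones. Use~\eqref{eq:FY} for the functions $f_0,w_1f_1,\dots,w_Nf_N$ and the vectors $q^i$. On the subspace $\Psi=(g,s^1,\dots,s^N)$, the last sum equals $g^\top u^0+\tau\sum_{i\ge1}(q^i)^\top s^i$, which is again linear.

By the area formula, almost every fiber of a Lipschitz map $\R^M\to\R^M$ is countable. A countable convex set has at most one point, so the area formula gives the two identities.
\end{proof}

\begin{lemma}\label{lem:jac}
Almost everywhere, $w^{n_1}(\det D\Phi)^2\le|\det D\Psi|\,|\det D\Xi|$.
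\end{lemma}

\begin{proof}
The three determinants are polynomials in the symmetric matrices $P_0,\dots,P_N$, where $0\preceq P_i\preceq I$. The matrix $P_0$ commutes with $W$, since it is block diagonal for independent constraints. We prove the inequality for all such matrices. Replacing $P_i$ by $(1-\delta)P_i+\delta I$ and letting $\delta\downarrow0$, we may assume that they are invertible.

Put $H_i=P_i^{-1}-I\succeq0$. In the variables $a^i=P_i\,dz^i$ we have $du^i/\tau=a^i$ and $dp^i=H_ia^i$. This substitution multiplies all three determinants by the same nonzero factor, so it does not affect the claim. Let $G_0=WH_0$ and $G_i=w_iH_i$ for $i\ge1$. These matrices are symmetric and positive semidefinite, and $E_iG_i=WE_iH_i$ for all $i\ge0$.

A linear map $(a^0,\dots,a^N)\mapsto(\sum_{i\ge0}R_ia^i,(a^i-T_ia^0)_{i\ge1})$ has determinant $\det(R_0+\sum_{i\ge1}R_iT_i)$. The determinants for $\Phi$, $\Psi$ and $\Xi$ therefore become those of
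\[
J=\sum_{i=0}^NE_iH_i,\qquad S=\sum_{i=0}^NG_i,\qquad V=\sum_{i=0}^NE_iH_iE_i ,
\]
respectively. Now
\[
\begin{pmatrix}WV&WJ\\(WJ)^\top&S\end{pmatrix}
=\sum_{i=0}^N\begin{pmatrix}E_i\\I\end{pmatrix}G_i\begin{pmatrix}E_i&I\end{pmatrix}\succeq0 .
\]
Write this matrix as a Gram matrix. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(WJ)^2\le\det(WV)\det S$. Divide by $\det W=w^{n_1}$.
\end{proof}

\begin{lemma}\label{lem:vol}
The set $Z=\Phi^{-1}(\Omega)$ is compact, and
\[
\vol\Psi(Z)\le(N/\sigma)^nw^m\vol\Omega,\qquad\vol\Xi(Z)\le(N/\tau)^n\vol\Omega .
\]
For independent constraints, $\vol\Xi(Z)\le(N/\tau)^m\vol\Omega$.
\end{lemma}

\begin{proof}
By~\eqref{eq:prox},
\begin{equation}\label{eq:bounded}
\Phi(z)-z=\Big(-\frac{u^0}\tau+\sum_{i=1}^NE_ip^i,\ \Big(-\frac{u^0}\tau-p^i\Big)_{i=1}^N\Big).
\end{equation}
This is bounded, so $Z$ is compact. Let $\Phi(z)=(\theta,s^1,\dots,s^N)\in\Omega$ and $x=u^0$.

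The last $N$ components of $\Psi(z)$ are the $s^i$. The first is $W\theta+\sum_{i\ge1}w_i(I-E_i)p^i$. Its $n_1$ coordinates belonging to player~$1$ have absolute value at most $w\sigma+N-1\le N$, and the other $m$ at most $\sigma+w+N-2\le Nw$. This proves the first bound.

Next, $\Xi(z)=(\theta,\eta^1,\dots,\eta^N)$ with $\eta^i=s^i+(I-E_i)x/\tau$. Fix one of the $n$ coordinates, and let it belong to player $j$. This coordinate of $\eta^j$ lies in $[-1,1]$. The same coordinate of the other $N-1$ vectors $\eta^i$ forms a point of
\[
[-1,1]^{N-1}+[-1/\tau,1/\tau]\cdot(1,\dots,1),
\]
a set of volume $2^{N-1}(1+(N-1)/\tau)\le2^{N-1}N/\tau$. Relative to $\vol\Omega$, each coordinate thus contributes a factor of at most $N/\tau$.

For independent constraints, $x_1$ minimizes $y_1\mapsto f_1((y_1,0)+\tau\eta^1)-\theta_1^\top y_1$ over $\bbx_1$. For each $\eta^1$ this minimizer is unique for almost every $\theta_1$, because a finite convex conjugate is differentiable almost everywhere. Given such $(\theta,\eta^1)$, each of $E_1\eta^2,\dots,E_1\eta^N$ lies in the cube of side $2$ in $\xcal_1$ with center $x_1/\tau$. Integrating over these variables first removes the factor $N/\tau$ for the $n_1$ coordinates of player~$1$.
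\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Call $\omega$ \emph{regular} if $\Phi$ has an invertible derivative at every point of $\Phi^{-1}(\omega)$. By Rademacher's theorem and the area formula, almost every $\omega$ is regular. For such $\omega$, the points of the compact set $\Phi^{-1}(\omega)$ are isolated, so there are finitely many. Each has local degree $\pm1$, by the linear homotopy to the first-order approximation on a small sphere. By~\eqref{eq:bounded}, the degree of $\Phi$ at $\omega$ on a large ball equals that of the identity, which is $1$. Hence $\#\Phi^{-1}(\omega)$ is odd. It equals $\#\VE(f^\omega,\bbx)$ by Theorem~\ref{thm:equiv}.

The area formula, Lemma~\ref{lem:jac}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:inj} give
\[
\E\,\#\VE(f^\omega,\bbx)=\frac1{\vol\Omega}\int_Z|\det D\Phi|\,dz
\le w^{-n_1/2}\,\frac{\sqrt{\vol\Psi(Z)\,\vol\Xi(Z)}}{\vol\Omega}.
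\]
With $w=1$, Lemma~\ref{lem:vol} yields (a). For independent constraints it yields the bound
\[
N^{(n+m)/2}\,w^{(m-n_1)/2}\,\sigma^{-n/2}\,\tau^{-m/2}.
\]
Taking $w=1$ if $n_1\le m$ and $w=1/\sigma$ otherwise proves (b). The games for (c) are constructed in Section~\ref{sec:lower}.
\end{proof}

\subsection{The dimension of the equilibrium set under shared constraints}\label{sec:dim}

Define the \emph{coupling dimension} of $\bbx$ by
\[
d(\bbx)=\dim\Gamma-n .
\]
It does not depend on the costs. The graph of $\partial f_0$ is a bi-Lipschitz image of $\R^n$, so $d(\bbx)\ge0$, with equality for independent constraints.

\begin{theorem}\label{thm:dim}
Let $\bbx\subseteq B$ be any nonempty compact convex set.
\begin{enumerate}
\item[(a)] For every game satisfying Assumption~\ref{ass}, $\dim\NE(f^\omega,\bbx)\le d(\bbx)$ almost surely.
\item[(b)] For every $0<t<d(\bbx)$, there is such a game, with costs that are quadratic on $2B$, for which $\dim\NE(f^\omega,\bbx)\ge t$ with positive probability.
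\item[(c)] If the constraints are not independent, then $d(\bbx)\ge1$. Hence all games on $\bbx$ have almost surely finitely many Nash equilibria if and only if the constraints are independent.
\item[(d)] If $\bbx$ is a polytope and $T_F$ is the linear space parallel to a nonempty face $F$, then
\[
d(\bbx)=\max_F\Big(\dim T_F-\sum_{i=1}^N\dim(T_F\cap\xcal_i)\Big).
\]
If only $r$ of the defining inequalities involve more than one player, then $d(\bbx)\le(N-1)r$.
\end{enumerate}
\end{theorem}

We need three facts from~\cite[Ch.~7 and~8]{Mattila}, in which $\mathcal H^t$ is Hausdorff measure. First, $\dim(A\times\R^k)=\dim A+k$. Second, if $G:A\to\R^k$ is Lipschitz and $\mathcal H^{t+k}(A)=0$, then almost every fiber of $G$ is $\mathcal H^t$-null (Eilenberg's inequality). Third, the dimension of a Borel set is the supremum of those $t$ for which a compact subset carries a probability measure $\mu$ of finite energy $I_t(\mu)=\iint|\gamma-\gamma'|^{-t}\,d\mu\,d\mu$ (Frostman's theorem).

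\begin{proof}
(a) For $t>d(\bbx)$ we have $\mathcal H^{t+M}(\Gamma\times\R^{Nn})=0$. So almost every fiber of $\bar\Phi$ has dimension at most $t$. Let $t\downarrow d(\bbx)$ along a sequence and use Theorem~\ref{thm:equiv}.

(b) The set $\Gamma$ is Borel, because $(x,\nu)\mapsto\max_{y_i\in K_i(x_{-i})}\nu_i^\top(y_i-x_i)$ is upper semicontinuous. Choose a probability measure $\mu$ with compact support in $\Gamma$ and $I_{n+t}(\mu)<\infty$. Let $R$ be uniformly distributed on the symmetric matrices within Frobenius distance $1/2$ of $I$, and set $L_R(x,\nu)=Rx+\nu$. We claim that, for $\gamma=(x,\nu)\in\R^{2n}\setminus\{0\}$,
\begin{equation}\label{eq:trans}
\Prob_R(|L_R\gamma|\le\delta)\le C(\delta/|\gamma|)^n .
\end{equation}
We may assume $\delta<|\gamma|/2$. The event then forces $|\gamma|\le3|x|+\delta$, so that $|x|\ge|\gamma|/6$. By rotation invariance, $Rx/|x|$ has a density bounded independently of $x$. This proves~\eqref{eq:trans}.

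For $v\in\R^n$, let $\mu_{v,\delta}$ be $\delta^{-n}$ times the restriction of $\mu$ to $\{\gamma\mid|L_R\gamma-v|\le\delta\}$. Then
\[
\int I_t(\mu_{v,\delta})\,dv\le C\delta^{-n}\iint_{|L_R(\gamma-\gamma')|\le2\delta}|\gamma-\gamma'|^{-t}\,d\mu\,d\mu .
\]
By~\eqref{eq:trans}, the mean of the right-hand side over $R$ is at most $CI_{n+t}(\mu)$. Fatou's lemma gives one $R$ and a sequence $\delta_j\downarrow0$ along which the left-hand side is bounded. Since $\mu$ has bounded support, the total masses of the $\mu_{v,\delta_j}$ are bounded in $L^2(dv)$. Up to a constant factor, these masses are the averages over balls of the image of $\mu$ under $L_R$. That image therefore has a density, and the masses converge to a positive limit for $v$ in a set $\Theta$ of positive measure.

By Fatou's lemma again, we may assume that $\liminf_jI_t(\mu_{v,\delta_j})<\infty$ for all $v\in\Theta$. A weak limit along a suitable subsequence is a nonzero measure on a compact subset of $\Gamma\cap L_R^{-1}(v)$, and its $t$-energy is finite by lower semicontinuity. On this fiber $\nu=v-Rx$, so
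\begin{equation}\label{eq:slice}
\dim\{x\mid(x,v-Rx)\in\Gamma\}\ge t\qquad\text{for }v\in\Theta.
\end{equation}
Let $v_0$ be a density point of $\Theta$. Give every player the cost $b\,(\frac12x^\top Rx-v_0^\top x)$ on $2B$, with $b>0$ small enough for Assumption~\ref{ass}. As $\Gamma$ is a cone in $\nu$, the equilibrium set of $f^\omega$ is the set in~\eqref{eq:slice} with $v=v_0+\theta/b-\tau\sum_{i\ge1}E_iRs^i$. This $v$ lies in $\Theta$ with positive probability.

(c) Let $\bbx'\ne\bbx$ be the product of the projections of $\bbx$ onto the $\xcal_i$. Restricting each $\xcal_i$ to the affine hull of the corresponding projection lowers $\dim\Gamma$ and $n$ by the same amount. So we may assume that $\bbx'$ has nonempty interior.

Suppose that $\bbx$ has empty interior, and let $T\ne\R^n$ be the linear space parallel to it. Since $T$ projects onto every $\xcal_i$, it is not the sum of the spaces $T\cap\xcal_i$. The set $\Gamma$ contains $\bbx\times(\sum_i(T\cap\xcal_i))^\perp$, which thus has dimension at least $n+1$.

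Otherwise, the boundary points of $\bbx$ in the interior of $\bbx'$ form a nonempty, relatively open part $U$ of the boundary. A nonzero outer normal $\nu$ at $x\in U$ has at least two nonzero blocks $E_i\nu$, since it would otherwise be normal to $\bbx'$. The fiber of $\Gamma$ over $x$ contains the cone generated by these blocks and so has positive $\mathcal H^2$ measure. Some projection of $U$ onto $\R^{n-1}$ has positive measure. Eilenberg's inequality gives $\mathcal H^{n+1}(\Gamma)>0$. The equivalence now follows from (b) and Theorem~\ref{thm:count}.

(d) Let $C_F$ be the cone generated by the vectors $E_ia$, where $1\le i\le N$ and $a^\top x\le b$ runs over the defining inequalities that are tight on $F$. It is the fiber of $\Gamma$ over each relative interior point of $F$, and it is contained in the fiber over every other point of $F$. Thus
\begin{equation}\label{eq:faces}
\Gamma=\bigcup_FF\times C_F,\qquad\dim C_F=\sum_{i=1}^N\big(n_i-\dim(T_F\cap\xcal_i)\big),
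\end{equation}
which gives the formula. The tight inequalities that involve a single player define a linear space $\bigoplus_iV_i$ with $V_i\subseteq\xcal_i$, in which $T_F$ has some codimension $\rho\le r$. Each $T_F\cap\xcal_i$ has codimension at most $\rho$ in $V_i$. So the term for $F$ is at most $(N-1)\rho$.
\end{proof}

For instance, two players who share one linear constraint, and otherwise have polyhedral strategy sets, generically have an equilibrium set of dimension at most one, however many variables they control.

\subsection{Algorithm and main result}\label{sec:alg}

Put $\Lambda=2\sqrt n$. In the maximum norm, $\Phi$ is $\Lambda$-Lipschitz and $u^0$ is $(\Lambda/2)$-Lipschitz. One evaluation of $\Phi$ takes the $N+1$ strongly convex programs~\eqref{eq:prox}, which we assume to be solved exactly. If $\Phi(z)\in\Omega$, then $\|p^0\|\le2$, and so
\begin{equation}\label{eq:region}
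\|z^0\|\le2+1/\tau,\qquad\|z^i-z^0\|=\|s^i+p^i-p^0\|\le4\quad(i\ge1).
\end{equation}
Let $\mathcal Q_0$ be the family of closed unit lattice cubes in $\R^M$ that meet the region defined by these bounds. It has at most $C\tau^{-n}$ members.

\begin{alg}\label{alg}
\begin{description}
\item[Input] a game satisfying Assumption~\ref{ass}, a perturbation $\omega\in\Omega$, and a depth $k\ge0$.
\item[For each] $l=0,\dots,k$ do
\item[step 1:] Evaluate $\Phi$ at the center $z_Q$ of each cube $Q\in\mathcal Q_l$.
\item[step 2:] Let $\mathcal S_l$ consist of the cubes $Q\in\mathcal Q_l$ with $\|\Phi(z_Q)-\omega\|\le\Lambda2^{-l}$.
\item[step 3:] If $l<k$, split each cube of $\mathcal S_l$ into $2^M$ equal cubes. These form $\mathcal Q_{l+1}$.
\item[Output:] $X^k=\bigcup_{Q\in\mathcal S_k}\big(u^0(z_Q^0)+\Lambda2^{-k}B\big)\cap\bbx$.
\end{description}
\end{alg}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} be satisfied with independent constraints, and let $\epsilon=8n\Lambda2^{-k}$.
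\begin{enumerate}
\item[(a)] For every $\omega\in\Omega$, we have $\NE(f^\omega,\bbx)\subseteq X^k\subseteq\eNE(f^\omega,\bbx)$.
\item[(b)] The expected number of pieces of $X^k$ is at most $C(\sigma\tau)^{-n}$. The expected number of convex programs solved is at most $C(\sigma\tau)^{-n}(k+1)$.
\item[(c)] If $k=j+2q$ with integers $j\ge0$ and $q\ge1$, then
\[
\Prob\big(d_H(X^k,\NE(f^\omega,\bbx))>2\Lambda2^{-j}\big)\le C(\sigma\tau)^{-n}q^{-1/(M+2)}.
\]
\item[(d)] For almost every $\omega\in\Omega$, $d_H(X^k,\NE(f^\omega,\bbx))=O(2^{-k})$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

By (c), Hausdorff accuracy $\delta$ is reached with any prescribed probability less than one at depth $\log_2(1/\delta)+O(1)$, where the additive constant depends neither on $\delta$ nor on the game.

The proof of (c) needs two lemmata. For a cube $Q$ of side $r$, let
\[
\beta(Q)=\frac1r\min_{A\text{ affine}}\ \max_{z\in Q}\|\Phi(z)-A(z)\|\le\Lambda/2 .
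\]
The first lemma says that false alarms are rare where $\Phi$ is nearly affine. No lower bound on the determinant of the affine map is required.

\begin{lemma}\label{lem:false}
For $0<t\le\Lambda$, the set of $\omega\notin\Phi(Q)$ with $\dist(\omega,\Phi(Q))\le tr$ has volume at most $C(\beta(Q)+t)\vol Q$.
\end{lemma}

\begin{proof}
Let $A$ attain $\beta=\beta(Q)$. Suppose that $\dist(\omega,\Phi(Q))\le tr$ and $\dist(\omega,A(\partial Q))>(\beta+t)r$. The closed ball of radius $(\beta+t)r$ about $\omega$ then meets $A(Q)$ but not $A(\partial Q)$. A singular $A$ has $A(Q)=A(\partial Q)$. Hence $A$ is invertible, and the ball lies in $A(Q)$. The continuous map $z\mapsto A^{-1}(\omega+A(z)-\Phi(z))$ therefore sends $Q$ into $Q$. A fixed point, which exists by Brouwer's theorem, solves $\Phi(z)=\omega$.

So the set in question lies within distance $(\beta+t)r$ of $A(\partial Q)$. The image under $A$ of each of the $2M$ facets of $Q$ lies in a hyperplane and has diameter at most $2\Lambda r$. The bound follows.
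\end{proof}

Let $\mathcal D_l$ be the family of all dyadic cubes of side $2^{-l}$ inside the cubes of $\mathcal Q_0$. It does not depend on $\omega$.

\begin{lemma}\label{lem:scale}
For $j\ge0$ and $q\ge1$, there is a level $l\in\{j,\dots,j+q-1\}$ at which the average of $\beta$ over $\mathcal D_l$ is at most $Cq^{-1/(M+2)}$.
\end{lemma}

\begin{proof}
For a coordinate $\varphi$ of $\Phi$ and a cube $Q$ of side $r$, let $A_Q$ be the best affine approximation of $\varphi$ in $L^2(Q)$. Put $b(Q)^2=r^{-M-2}\int_Q(\varphi-A_Q)^2$. Dorronsoro's theorem~\cite{Dorronsoro}, in the form of~\cite[Theorem~1.1]{Orponen}, states that
\[
\sum_{Q\subseteq Q_0\text{ dyadic}}b(Q)^2\vol Q\le C\vol Q_0
\]
for every dyadic cube $Q_0$, with a constant that depends only on the dimension and the Lipschitz constant.

Orthogonal projection does not increase the $L^2(Q)$ norm of $\varphi-\varphi(z_Q)$. By equivalence of norms on affine functions, $A_Q$ is therefore $C$-Lipschitz, and so is $\varphi-A_Q$. Write $\max_Q|\varphi-A_Q|=hr$, where $h\le C$. Then $|\varphi-A_Q|\ge hr/2$ on a subcube of side $chr$, which gives $h^{M+2}\le Cb(Q)^2$. Sum over the coordinates of $\Phi$ and over $Q_0\in\mathcal Q_0$. We find that the averages of $\beta^{M+2}$ over the families $\mathcal D_l$, $l\ge0$, add up to at most $C$. Among any $q$ of these averages, one is at most $C/q$. Jensen's inequality finishes the proof.
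\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Every solution of $\Phi(z)=\omega$ lies in a cube of $\mathcal Q_0$ by~\eqref{eq:region}, and a cube containing a solution passes step~2. With Theorem~\ref{thm:equiv} and the Lipschitz bound on $u^0$, this gives the first inclusion.

Now let $Q\in\mathcal S_k$ and $h=\Lambda2^{-k}$. By Theorem~\ref{thm:equiv}, $y=u^0(z_Q^0)$ is an exact equilibrium of $f^{\omega'}$, where $\omega'=\Phi(z_Q)$ and $\|\omega'-\omega\|\le h$. On $\bbx$ we have $|f_i^\omega-f_i^{\omega'}|\le2nh$. So the regrets at $y$ in the game $f^\omega$ are at most $4nh$. Each $f_i^\omega$ is $2n$-Lipschitz for $\|\cdot\|$, and the feasible deviations do not depend on the opponents. Hence the regrets are $4n$-Lipschitz, and they are at most $8nh=\epsilon$ on $(y+hB)\cap\bbx$.

(b) The family $\mathcal D_l$ has at most $C\tau^{-n}2^{lM}$ members. Each belongs to $\mathcal S_l$ with probability at most $(2\Lambda2^{-l})^M/\vol\Omega\le C\sigma^{-n}2^{-lM}$. Thus $\E\,\#\mathcal S_l\le C(\sigma\tau)^{-n}$. The second claim follows from $\#\mathcal Q_{l+1}=2^M\#\mathcal S_l$.

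(c) Take $l$ from Lemma~\ref{lem:scale}, and apply Lemma~\ref{lem:false} with $t=\Lambda2^{-q}$ to every cube of $\mathcal D_l$. The union of the exceptional sets has probability at most $C(\sigma\tau)^{-n}(q^{-1/(M+2)}+2^{-q})$. Suppose that $\omega$ is outside this union. Let $Q\in\mathcal S_k$, and let $Q'\in\mathcal D_l$ contain $Q$. Since $\|\Phi(z_Q)-\omega\|\le\Lambda2^{-k}\le t2^{-l}$, there is $z\in Q'$ with $\Phi(z)=\omega$. Every point in the piece of $X^k$ belonging to $Q$ is within $\Lambda2^{-k}+\Lambda2^{-l}\le2\Lambda2^{-j}$ of the equilibrium $u^0(z^0)$. Together with (a), this bounds $d_H$.

(d) Let $\omega$ be regular. At the finitely many solutions, $\Phi$ has invertible derivatives. By compactness, there is $\gamma>0$ such that $\|\Phi(z)-\omega\|\ge\gamma\dist(z,\Phi^{-1}(\omega))$ on all cubes of $\mathcal Q_0$. So the center of each cube in $\mathcal S_k$ is within $\Lambda2^{-k}/\gamma$ of a solution, which gives the claim.
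\end{proof}

For the second class of constraints in~\cite{FHR}, the cost is governed by the coupling dimension.

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{ass} be satisfied, let $\bbx$ be a polytope, and let $d=d(\bbx)$. For $0<\epsilon\le1/2$, a finite union of polytopes $X$ with $\NE(f^\omega,\bbx)\subseteq X\subseteq\eNE(f^\omega,\bbx)$ can be computed with an expected $O(\epsilon^{-d}+\log(1/\epsilon))$ convex programs. The implied constant depends only on the dimensions, $\bbx$, $\sigma$ and $\tau$.
\end{theorem}

\begin{proof}
On $\bar\Phi^{-1}(\Omega)$ we have $\|\nu\|\le2$ and $\|z^i\|\le1+2/\tau$. By~\eqref{eq:faces}, the set $\Gamma\cap\{\|\nu\|\le2\}$ is a finite union of polytopes of dimension at most $n+d$. Each is the image of $[0,1]^{n+d}$ under an affine map followed by the Euclidean projection onto that polytope. Composing with $\bar\Phi$, we obtain finitely many Lipschitz maps from boxes in $\R^{M+d}$ to $\R^M$.

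Run Algorithm~\ref{alg} on each of these maps, with the $x$-component in place of $u^0$ and a common Lipschitz constant in place of $\Lambda$, and take the union of the outputs. As in part (b) above, the expected number of surviving cubes at level $l$ is $O(2^{ld})$. As in part (a), the output contains all equilibria, and the regrets at the centers of its pieces are $O(2^{-k})$. By Hoffman's error bound~\cite{Hoffman}, the sets $K_i(x_{-i})$ depend Lipschitz continuously on $x\in\bbx$ in Hausdorff distance. The regrets are therefore Lipschitz on $\bbx$, and they are $O(2^{-k})$ on the whole output. Choose $k=\log_2(1/\epsilon)+O(1)$.
\end{proof}

We close the section with two remarks.

\begin{remark}
In Theorem~\ref{thm:main}, independence was used only to identify $\NE$ with $\VE$ and to bound the regrets. For an arbitrary compact convex $\bbx$, the first inclusion in (a) and parts (b)--(d) hold with $\VE$ in place of $\NE$.
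\end{remark}

\begin{remark}
These results are about the perturbed game, as usual in smoothed analysis~\cite{ST}. Its equilibria are $2n(\sigma+\tau)$-approximate equilibria of the original game, but they need not come close to all equilibria of that game. The constants in Theorem~\ref{thm:main} grow quickly with $n$ and $N$, and we do not claim that its dependence on $\sigma$ and $\tau$ is optimal. For $n_1<2m$, Theorem~\ref{thm:count} determines each exponent but leaves open the exact order when $\sigma$ and $\tau$ tend to zero together.
\end{remark}

\section{Examples}

We will use the Poincar\'e--Miranda theorem: a continuous map from a box in $\R^k$ to $\R^k$ has a zero if, for each $j$, its $j$-th component is positive on one of the two faces normal to the $j$-th axis and negative on the other.

\subsection{Necessity of the assumptions}

\begin{example}\label{ex:both}
Let $f_1(x)=f_2(x)=|x_1-x_2|$ on $[0,1]^2$. If $s^1=s^2=0$, every point of the diagonal is an equilibrium for all $\|\theta\|<1$. So linear terms alone do not give finiteness. The game with zero costs shows that translations alone do not either.
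\end{example}

\begin{example}\label{ex:own}
We now drop joint convexity. Put $\lambda_k=2^{k^2}$, $a_k=2^{-k-1}/\lambda_k$ and
\[
g(x,y)=\frac{x^2}2-\sum_{k\ge1}\frac{a_k}{\lambda_k}\cos(\lambda_kx+\lambda_k^2y).
\]
Since $\sum_ka_k\lambda_k=1/2$, the function $g$ is continuously differentiable and $\partial_x^2g\ge1/2$. Let $f_1(x)=g(x_1,x_2)$ and $f_2(x)=g(x_2,x_1)$ on $[-1,1]^2$, and let $\sigma,\tau\le1/8$. Each cost is strongly convex in the own strategy. We show that $f^\omega$ has infinitely many equilibria for \emph{every} $\omega\in\Omega$.

The first-order condition of player~$1$ has the form
\[
x_1+\sum_{j\ge1}a_j\sin(\lambda_jx_1+\lambda_j^2x_2+\phi_j)=e,\qquad|e|\le1/4,
\]
with constants $\phi_j$ and $e$ determined by $\omega$. The condition of player~$2$ has the same form with $x_1$ and $x_2$ exchanged. Keep only the terms $j<k$. As $\sum_ja_j<1/4$, the truncated system has a solution $\bar x\in[-1/2,1/2]^2$ by Brouwer's theorem.

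Substitute $x=\bar x+\lambda_k^{-2}v$ in the full system, with $v$ in a fixed bounded set. The truncated part changes by $O(\lambda_{k-1}\lambda_k^{-2})=o(a_k)$, and the terms $j>k$ add up to $o(a_k)$. After division by $a_k$, the system reads
\[
\sin(v_2+\psi_k)+o(1)=0,\qquad\sin(v_1+\psi_k')+o(1)=0,
\]
for some phases $\psi_k,\psi_k'$, uniformly in $v$ as $k\to\infty$. For large $k$, the Poincar\'e--Miranda theorem gives a solution in the interior of each rectangle of the bounded set whose sides run between consecutive extrema of the two sines. Since the bounded set is arbitrary, the number of equilibria exceeds every integer.
\end{example}

\subsection{Games with many equilibria}\label{sec:lower}

We prove Theorem~\ref{thm:count}(c). Let $\bbx=B$, let $\sigma$ and $\tau$ be small in terms of $n$, and denote the scalar coordinates of $x$ by $\xi_1,\dots,\xi_n$. Each coordinate $a$ receives a \emph{target}
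\[
t_a(x)=h_a(x)+\alpha_a\sin(\xi_{\pi(a)}/\lambda_a),\qquad0\le\alpha_a\le1/2,\qquad\lambda_a=\sqrt{8\sigma\alpha_a},
\]
which involves only coordinates of the other players. Here $h_a$ is linear with coefficients in $\{0,\pm1\}$, and the sine is omitted if $\alpha_a=0$. Among the targets of any one player, each coordinate occurs in at most one linear part and at most one sine. Unspecified targets are zero. Define
\[
f_i(x)=2\sigma\sum_{a\text{ owned by }i}|\xi_a-t_a(x)|+\frac18|x_{-i}|^2 .
\]
This function is a maximum, over choices of signs, of smooth functions with diagonal Hessians. These Hessians are positive semidefinite because $2\sigma\alpha_a/\lambda_a^2=1/4$. So $f_i$ is jointly convex. On $2B$, the coordinates of its subgradients have absolute value at most $1/2+2\sigma+\sqrt\sigma/2\le1$. Thus Assumption~\ref{ass} holds after the modification outside $2B$ described there.

Since $\|\theta\|\le\sigma$, a player who meets all of her translated targets has no profitable deviation. Hence every $x\in B$ that solves
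\begin{equation}\label{eq:target}
\xi_a=h_a(x)+\alpha_a\sin(\xi_{\pi(a)}/\lambda_a+\phi_a)+e_a,\qquad a=1,\dots,n,
\end{equation}
is an equilibrium of $f^\omega$. The constants $\phi_a$ and $e_a$ are determined by $\omega$, and $|e_a|\le n\tau$.

\begin{example}[The exponent of $\sigma$]
Choose $2\kappa=\min\{n,2m\}$ coordinates, of which no player owns more than $\kappa$. List them player by player, and let $\pi$ be the cyclic shift by $\lfloor\kappa\rfloor$ places. Then $a$ and $\pi(a)$ have different owners. For the chosen coordinates, take $h_a=0$ and $\alpha_a=1/2$.

For each chosen $a$, restrict $\xi_{\pi(a)}$ to an interval in $[-1/4,1/4]$ between consecutive extrema of the sine in~\eqref{eq:target}. There are at least $c\sigma^{-1/2}$ such intervals. The two sides of equation $a$ differ with opposite signs at the two ends of the interval. By the Poincar\'e--Miranda theorem, each of the resulting boxes has a solution in its interior. The other coordinates are given by $\xi_a=e_a$. This yields at least $c\sigma^{-\kappa}$ equilibria.

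For $\omega=0$, some player has regret at least $\sigma/2$ whenever the chosen coordinates lie on the boundary of one of the boxes. With $\epsilon=\sigma/4$, a convex subset of $\eNE(f,\bbx)$ therefore contains equilibria from at most one box. So for this unperturbed game, every set satisfying~\eqref{eq:sandwich} needs at least $c\epsilon^{-\kappa}$ convex pieces, in contrast with Theorem~\ref{thm:main}(b).
\end{example}

\begin{example}[The exponent of $\tau$]
For $k=1,\dots,n_1$, form a group from the $k$-th coordinates of all players with $n_i\ge k$. Let $y_1,\dots,y_r$ be one such group, and put $\alpha=4n\tau$ and $\lambda=\sqrt{8\sigma\alpha}$. The target of $y_1$ is $-\sum_{l\ne1}y_l$. For $j\ge2$, the target of $y_j$ is $-\sum_{l\ne j}y_l+\alpha\sin(y_{j-1}/\lambda)$. Then~\eqref{eq:target} becomes
\[
y_1+\dots+y_r=e_1,\qquad\alpha\sin(y_{j-1}/\lambda+\phi_j)=e_1-e_j\quad(j=2,\dots,r).
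\]
Since $|e_1-e_j|\le\alpha/2$, each of $y_1,\dots,y_{r-1}$ has at least $c/\lambda$ admissible values in $[-1/(2n),1/(2n)]$. The first equation then determines $y_r\in[-1,1]$. The numbers $r-1$ add up to $m$ over all groups, so there are at least $c(\sigma\tau)^{-m/2}$ equilibria.
\end{example}

\begin{example}[Both exponents at once]
Let $n_1\ge2m$, so that $\kappa=m$, and keep $\alpha$ and $\lambda$ from the previous example. To each of the $m$ coordinates $y$ of players $2,\dots,N$, assign a separate pair $(v,v')$ of coordinates of player~$1$. The targets of $v$, $v'$ and $y$ are, in this order,
\[
y,\qquad\tfrac12\sin\big(y/(2\sqrt\sigma)\big),\qquad v+\alpha\sin(v'/\lambda).
\]
Adding the equations~\eqref{eq:target} for $v$ and $y$ shows that $\sin(v'/\lambda+\phi)$ must take a prescribed value in $[-1/2,1/2]$. This leaves at least $c(\sigma\tau)^{-1/2}$ choices of $v'\in[-1/4,1/4]$. For each of them, the equation for $v'$ has at least $c\sigma^{-1/2}$ solutions $y\in[-1/2,1/2]$, and $y$ determines $v\in[-1,1]$. Altogether there are at least $c\,\sigma^{-m}\tau^{-m/2}$ equilibria. This matches Theorem~\ref{thm:count}(b) up to the constant and completes the proof of part~(c).
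\end{example}

\end{document}
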